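# Sharp optimization and generalization bounds for SGD on narrow two-layer physics-informed neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic gradient descent (SGD) on the hidden layer of a two-layer ReLU³ physics-informed neural network for Poisson's equation on the unit ball of $\mathbb R^d$. Suppose the data have smoothness $s\le (d+1)/2$ and the output is suitably scaled and centered. Then the average training and expected losses fall to $O(\epsilon)$ with width $O(\epsilon^{-d/(2s)})$, with $O(\epsilon^{-(d+1)/(2s)})$ iterations and, up to logarithms, with $O(\epsilon^{-d/(2s)})$ uniform samples. The iterates are not assumed to be bounded. The width is optimal among all two-layer ReLU³ networks, the sample exponent among all methods, and the iteration count for this algorithm. Smoother data need only width $O(\epsilon^{-d/(d+3)})$. We also determine when training with fixed biases can succeed.

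## 1 Introduction

Physics-informed neural networks (PINNs) solve a differential equation by minimizing its residual at sample points (Raissi et al., 2019). Most convergence proofs for their training need a width $m$ that grows with the number $N$ of points, directly or through the least eigenvalue of a Gram matrix (Gao et al., 2023; Jin and Wu, 2026).

Two works remove this dependence. For smooth activations, Nießen and Müller (2025) bound the average loss of $T$ projected gradient steps by $O(T^{-1/2}+m^{-1/2})$ plus an approximation error. Accuracy $\epsilon$ then calls for $m$ and $T$ of order $\epsilon^{-2}$. Our starting point is Zeng and Gu (2025), who treat unprojected SGD for ReLU³ networks. Their Theorems 3.4 and 4.2 bound the average training and expected losses by $O(\epsilon)$, with thresholds for $T$ and $N$ of order at least $\epsilon^{-2}$. They assume that the iterates remain bounded.

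Those two theorems have a further restriction. They measure the right-hand side $f$ in a norm that depends on $m$ and satisfies $\sup|f|=O(m^{-\alpha-2\beta}\|f\|_{\mathcal F})$, where $\alpha,\beta$ are the initialization exponents. They also require $m^{2\alpha+4\beta}\ge\|f\|_{\mathcal F}^2/\epsilon$. Together these force $\sup|f|^2=O(\epsilon)$, so convergence for a fixed nonzero $f$ does not follow.

Approximation theory suggests that far fewer than $\epsilon^{-2}$ neurons should be enough. Optimal Sobolev rates are known for shallow networks (Mao et al., 2024), even with a fixed hidden layer (Liu et al., 2025). Error bounds are also known for exact minimizers of sampled residuals (Liu et al., 2026; Tepakbong et al., 2026). These results do not analyze SGD. To our knowledge, the existing width bounds for gradient training, including those for regression (Nguyen and Mücke, 2023), do not go below the Monte Carlo count $\epsilon^{-1}$.

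### 1.1 Our contributions

Firstly, we prove an optimization theorem on Sobolev-type classes $\mathcal F^s$ that do not depend on $m$ (Theorem 3.5). The class of Zeng and Gu lies in $\mathcal F^{(d+1)/2}$, where we obtain
$$m=O(\epsilon^{-d/(d+1)}),\qquad T=O(\epsilon^{-1})$$
for every $N$. Boundedness of the weights is part of the conclusion. For smooth $f$, including all polynomials, width $O(\epsilon^{-d/(d+3)})$ suffices with the same $T$.

Secondly, we bound the expected loss (Theorem 4.2). It is enough that $N\ge 2T$. For uniform sampling and $d\ge2$, it is enough that $N$ be of order $T^{d/(d+1)}\log T$.

Finally, we prove matching lower bounds (Theorem 5.1).

We make two changes to the model of Zeng and Gu.

- We scale and center the output, following Chizat et al. (2019). Corollary 3.6 dispenses with both at a larger polynomial width. Theorem 4.3 dispenses with the scaling at the optimal width.
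- We allow the biases to be trained. Theorem 5.2 shows that this is necessary for general data when $d\le3$.

### 1.2 Organization of the paper

Section 2 sets up the model and the function classes. Sections 3 and 4 treat the training loss and the expected loss. Section 5 contains the lower bounds, and Section 6 lists what remains open. Two technical lemmas are proved in Appendix A.

## 2 Preliminaries

### 2.1 Notations

Let $\Gamma$ be the unit ball of $\mathbb R^d$, and let $\mathcal D$ be a probability distribution on $\Gamma$ with bounded density. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$. Unless stated otherwise, the constants $C,c>0$ depend only on $d$, the smoothness $s$ and the bounds on the density. A constant $C$ in a hypothesis is understood to be sufficiently large. Throughout, $\delta\in(0,1)$.

The Euclidean norm is $|\cdot|$. The norm and inner product of $L^2(\mathcal D)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The uniform probability measure on $\mathbb S^d\subset\mathbb R^{d+1}$ is $d\omega$.

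### 2.2 Problem and PINN model

We solve $\Delta u=f$ in $\Gamma$ with $u=0$ on $\partial\Gamma$. Put $\rho(x)=|x|^2-1$, $\tilde x=(x,1)$, $\sigma(t)=t_+^3$ and
$$\mathcal Av=\Delta(\rho v)=\rho\Delta v+4x\cdot\nabla v+2dv .$$
With hidden parameters $\theta_i=(w_i,b_i)$ and $W=(\theta_i)_{i\le m}$, the approximate solution and the learner network are
$$\phi(x;W)=\lambda\rho(x)\sum_{i=1}^m a_i\big[\sigma(\theta_i\cdot\tilde x)-\chi\,\sigma(\theta_i^{(0)}\cdot\tilde x)\big],\qquad \psi=\Delta\phi .$$
Here $\lambda>0$ is a fixed gain and $\chi\in\{0,1\}$. Zeng and Gu take $\lambda=1$ and $\chi=0$. Since the equation is linear, other choices amount to training their network after an affine change of the unknown. For $\chi=1$, the function $\phi$ has $2m$ neurons and vanishes initially.

One neuron contributes
$$\Phi(x;\theta)=\mathcal A[\sigma(\theta\cdot\tilde x)]=Q(x,\theta)\,\mathbb I_{\theta\cdot\tilde x\ge0},$$
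$$Q=2d(\theta\cdot\tilde x)^3+12(w\cdot x)(\theta\cdot\tilde x)^2+6\rho|w|^2(\theta\cdot\tilde x).$$
We set $\nabla\Phi=\nabla_\theta Q\,\mathbb I_{\theta\cdot\tilde x\ge0}$. This is positively homogeneous of degree two in $\theta$, and $\theta\cdot\nabla\Phi=3\Phi$. Since $Q$ vanishes where the indicator jumps, increments of $\Phi$ along segments are integrals of $\nabla\Phi$.

**Lemma 2.1.** *If $0<|\theta|\le\sqrt{d+1}$ and $|\theta'-\theta|\le r\le2$, then*
$$|\nabla\Phi(x;\theta')-\nabla\Phi(x;\theta)|\lesssim r+|\theta|^2\,\mathbb I_{|\theta\cdot\tilde x|\le\sqrt2r},\qquad \mathcal D\{|\theta\cdot\tilde x|\le\sqrt2 r\}\lesssim r/|\theta| .$$

### 2.3 Stochastic gradient descent

We keep the initialization of Zeng and Gu. For $\alpha,\beta\ge0$, let $a_i=m^{-\alpha}\bar a_i$ and $\theta_i^{(0)}=m^{-\beta}\vartheta_i$, where all $\bar a_i$ and all coordinates of the $\vartheta_i$ are independent and uniform on $[-1,1]$.

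The dataset $X$ consists of $N$ independent samples from $\mathcal D$, and $\|\cdot\|_X$ is the empirical $L^2$ norm. The training and expected losses are
$$\mathcal L_X(W)=\|\psi(\cdot;W)-f\|_X^2,\qquad \mathcal L_{\mathcal D}(W)=\|\psi(\cdot;W)-f\|^2 .$$
Step $t$ draws $x^{(t)}$ uniformly from $X$ and sets
$$\theta_i^{(t+1)}=\theta_i^{(t)}-\eta P\nabla_{\theta_i}\big(\psi(x^{(t)};W^{(t)})-f(x^{(t)})\big)^2 .$$
The matrix $P$ is the identity $I$ if the biases are trained. It is the projection $P_w(w,b)=(w,0)$ if they are fixed.

It is convenient to normalize by
$$M=\lambda m^{1-\alpha-3\beta},\qquad z_i=Mm^{\beta-1/2}(\theta_i-\theta_i^{(0)}),\qquad \kappa=\eta M^2m^{2\beta-1}.$$
By homogeneity, $\psi=\psi_0+\Psi(\cdot;z)$, where $\psi_0$ is the initial output and
$$\Psi(x;z)=\frac Mm\sum_i\bar a_i\Big[\Phi\Big(x;\vartheta_i+\frac{\sqrt m}{M}z_i\Big)-\Phi(x;\vartheta_i)\Big].$$
With $P$ acting on each block, SGD becomes
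$$z^{(t+1)}=z^{(t)}-2\kappa\ell_tP\nabla\Psi(x^{(t)};z^{(t)}),\qquad \ell_t=\psi(x^{(t)};W^{(t)})-f(x^{(t)}),\tag{2.1}$$
starting from $z^{(0)}=0$. All vectors $z$ below have blocks in the range of $P$. As in Allen-Zhu et al. (2019) and Zeng and Gu (2025), we compare the learner with a linear pseudo network. Ours is
$$g(x;z)=\zeta(x)\cdot z,\qquad \zeta(x)=\big(m^{-1/2}\bar a_iP\nabla\Phi(x;\vartheta_i)\big)_{i\le m}.$$

### 2.4 Classes of functions

For $s>0$, define
$$\mathcal F^s=\{\mathcal Av: v\in H^{s+2}(\Gamma)\},\qquad \mathcal F^s_w=\{\mathcal A(x\cdot V):V\in H^{s+2}(\Gamma)^d\}.$$
Each is normed by the least $H^{s+2}$ norm of $v$ or $V$. Put
$$s_0=\frac{d+1}2,\qquad s_1=\frac{d+3}2 .$$

**Lemma 2.2** (Liu et al., 2025, Theorem 2.3). *For each integer $j\ge0$, the space $H^{(d+2j+1)/2}(\Gamma)$ consists of the functions $\int_{\mathbb S^d}c(\omega)(\omega\cdot\tilde x)_+^j\,d\omega$ with $c\in L^2(\mathbb S^d)$. Its norm is equivalent to the least $L^2$ norm of such a $c$. For $j=0$, the power denotes the Heaviside function.*

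**Lemma 2.3.** *We have $\rho H^s(\Gamma)+H^{s+1}(\Gamma)\subset\mathcal F^s\subset H^s(\Gamma)$. Every function of finite norm in the class $\mathcal F$ of Zeng and Gu belongs to $\mathcal F^{s_0}$.*

Our assumption on the data is the following.

**(H)** Either $P=I$, $k\in\{0,1\}$ and $f\in\mathcal F^s$, or $P=P_w$, $k=0$ and $f\in\mathcal F_w^s$. Moreover, $0<s\le s_k$, the norm of $f$ is at most $B$, and $0<\epsilon\le B^2$. We write $\Lambda=B^2/\epsilon$.

When $s=s_k$, Lemma 2.2 gives
$$f=\int\mathbf c(\omega)\cdot\nabla\Phi(\cdot;\omega)\,d\omega,\qquad P\mathbf c=\mathbf c,\qquad\int|\mathbf c|^2d\omega\lesssim B^2.\tag{2.2}$$
For $k=0$, apply the lemma with $j=2$ to $v$ or to the components of $V$, and use $\partial_{\theta_l}\Phi=\mathcal A[\tilde x_l\sigma'(\theta\cdot\tilde x)]$. For $k=1$, apply it with $j=3$ to get $f=\int c(\omega)\Phi(\cdot;\omega)\,d\omega$, and take $\mathbf c(\omega)=c(\omega)\omega/3$.

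### 2.5 Matrix concentration

**Lemma 2.4** (Tropp, 2015, Theorem 7.7.1). *Let $Y_n$ be independent centered symmetric matrices with $\lambda_{\max}(Y_n)\le1$. Let $\mathsf V\succeq\sum_n\mathbb EY_n^2$ have operator norm $v$. For $t\ge\sqrt v+1/3$,*
$$\mathbb P\Big\{\lambda_{\max}\Big(\sum_nY_n\Big)\ge t\Big\}\le\frac{4\operatorname{tr}\mathsf V}{v}\exp\Big(-\frac{t^2/2}{v+t/3}\Big).$$

## 3 Optimization Analysis

We first construct a pseudo network with small coefficients that approximates $f$ at the optimal rate. We then bound the linearization error. A stopped potential function controls the loss and the size of the iterates together.

### 3.1 Approximation

We reduce the variance of random sampling by using a nearest neuron as a control variate. This device comes from numerical integration (Leluc et al., 2023), and it is related to the stratified sampling of Makovoz (1996).

**Lemma 3.1.** *Assume (H) with $s=s_k$, and let $\omega_1,\dots,\omega_{2n}$ be independent and uniform on $\mathbb S^d$. There are random vectors $y_j$ in the range of $P$ such that*
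$$\mathbb E\sum_j|y_j|^2\lesssim\frac{B^2}n,\qquad\mathbb E\Big\|f-\sum_jy_j\cdot\nabla\Phi(\cdot;\omega_j)\Big\|^2\lesssim B^2n^{-2s_k/d}.$$

*Proof.* Let $\pi(\omega)$ be the point nearest to $\omega$ among $\omega_1,\dots,\omega_n$. Define $\mathbf c'=\mathbf c$ if $k=0$, and $\mathbf c'(\omega)=c(\omega)(\omega-\frac23\pi(\omega))$ if $k=1$. In both cases $|\mathbf c'|\le5|\mathbf c|$. Put
$$E(\omega)=\mathbf c(\omega)\cdot\nabla\Phi(\cdot;\omega)-\mathbf c'(\omega)\cdot\nabla\Phi(\cdot;\pi(\omega)).$$
For $k=1$, Euler's identity shows that $E(\omega)$ is $c(\omega)$ times the first-order Taylor remainder of $\Phi$ at $\pi(\omega)$. In both cases, Lemma 2.1 therefore gives
$$\|E(\omega)\|^2\lesssim|\mathbf c(\omega)|^2\,|\omega-\pi(\omega)|^{2k+1}.$$
Since $\mathbb P\{|\omega-\pi(\omega)|>r\}\le e^{-cnr^d}$, the last factor has mean $O(n^{-(2k+1)/d})$.

Consider the approximant
$$\int\mathbf c'(\omega)\cdot\nabla\Phi(\cdot;\pi(\omega))\,d\omega+\frac1n\sum_{l>n}E(\omega_l).$$
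Given $\omega_1,\dots,\omega_n$, its mean is $f$ by (2.2), and its variance is at most $n^{-1}\int\|E\|^2d\omega$. This proves the error bound, because $1+(2k+1)/d=2s_k/d$.

Its coefficients are $y_l=\mathbf c(\omega_l)/n$ for $l>n$, and
$$y_j=\int\mathbf c'(\omega)\mathbb I_{\pi(\omega)=\omega_j}d\omega-\frac1n\sum_{l>n}\mathbf c'(\omega_l)\mathbb I_{\pi(\omega_l)=\omega_j}\qquad(j\le n).$$
Each of the latter is conditionally centered, with variance at most $n^{-1}\int|\mathbf c'|^2\mathbb I_{\pi=\omega_j}d\omega$. Summation proves the coefficient bound. ∎

**Theorem 3.2.** *Assume (H) and $m\ge C\log(2/\delta)\Lambda^{d/(2s)}$. With probability at least $1-\delta$ over the initialization, there is $z^*$ with*
$$\|g(\cdot;z^*)-f\|^2\le\epsilon,\qquad|z^*|^2\lesssim\epsilon\Lambda^{s_k/s}.$$

*Proof.* Extend $v$, or $V$, to $\mathbb R^d$ and truncate its Fourier transform at $K=C_1\Lambda^{1/(2s)}$. For large $C_1$, this gives $f'$ with $\|f-f'\|^2\le\epsilon/4$. Its norm $B'$ at smoothness $s_k$ satisfies
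$$B'^2\lesssim B^2K^{2(s_k-s)}\lesssim\epsilon\Lambda^{s_k/s}.$$
Take $n=\lceil C_2K^d\rceil$ with $C_2$ so large that the error bound of Lemma 3.1 for $f'$ is at most $\epsilon/16$.

Call neuron $i$ regular if $|\bar a_i|\ge\frac12$ and $\frac12\le|\vartheta_i|\le1$. This has probability $p=p(d)>0$. Except with probability $e^{-pm/8}$, there are at least $pm/2$ regular neurons. Given all $\bar a_i$ and $|\vartheta_i|$, the directions of the regular neurons are independent and uniform.

Form $L=\lfloor pm/(4n)\rfloor$ disjoint groups of $2n$ regular neurons. By Markov's inequality, with probability at least $\frac12$ a group yields an approximant of $f'$ with squared error at most $\epsilon/4$ and $\sum|y_j|^2\lesssim B'^2/n$. By Hoeffding's inequality, at least $L/4$ groups succeed, except with probability $e^{-L/8}$. The two failure probabilities sum to at most $\delta$.

Average the successful approximants. The squared error is still at most $\epsilon/4$, and the new coefficients satisfy $\sum|y_i|^2\lesssim B'^2/(nL)\lesssim B'^2/m$. Set $z_i^*=\sqrt m\,y_i/(\bar a_i|\vartheta_i|^2)$ on these groups, and $z_i^*=0$ elsewhere. ∎

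### 3.2 Distance between the learner and pseudo network

Let $G$ bound $|\nabla\Phi(x;\theta)|$ for $x\in\Gamma$ and $|\theta|\le\sqrt{d+1}+1$. For $0<r\le1$, put
$$q_r(x)=r^2+\frac1m\sum_i|\vartheta_i|^4\,\mathbb I_{|\vartheta_i\cdot\tilde x|\le\sqrt2r}.$$

**Lemma 3.3.** *For every initialization, $\int q_r\,d\mathcal D\lesssim r$. If $\max_i\sqrt m|z_i|/M\le r$, then $|\nabla_{z_i}\Psi(x;z)|\le G/\sqrt m$ for all $i$, and*
$$|P\nabla\Psi(x;z)-\zeta(x)|^2\lesssim q_r(x),\qquad|\Psi(x;z)-g(x;z)|^2\lesssim q_r(x)|z|^2 .$$

*Proof.* We have $\nabla_{z_i}\Psi=m^{-1/2}\bar a_i\nabla\Phi(x;\vartheta_i+\sqrt mz_i/M)$. The first three claims follow from this formula and Lemma 2.1. The last follows by integrating along the segment from $0$ to $z$. ∎

### 3.3 Main result of optimization

The next proposition uses the fact that the gradient of a squared loss is bounded in terms of the loss, as in Srebro et al. (2010). Ji and Telgarsky (2020) control the distance from initialization by a similar potential in classification. Put $\kappa_0=1/(4G^2)$.

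**Proposition 3.4.** *Fix the initialization, $\epsilon>0$ and $0<\kappa\le\kappa_0$. Suppose that $z^*$ and $e=\psi_0+g(\cdot;z^*)-f$ satisfy*
$$|z^*|^2\le\kappa T\epsilon,\qquad\|e\|^2\le\epsilon,$$
*and that $M\ge CT^2\epsilon^{1/2}\delta^{-3/2}$. For every $N\ge1$ there is an event $\mathcal E$, of probability at least $1-\delta$ over $X$ and the SGD draws, such that*
$$\mathbb E\Big[\mathbb I_{\mathcal E}\,\frac1T\sum_{t<T}\mathcal L_X(W^{(t)})\Big]\le5\epsilon.\tag{3.1}$$
*On $\mathcal E$, for all $i$ and all $t\le T$,*
$$|\theta_i^{(t)}-\theta_i^{(0)}|\le m^{-\beta},\qquad|z^{(t)}-z^*|^2\le\frac{5\kappa T\epsilon}\delta,\qquad\|\Psi(\cdot;z^{(t)})-g(\cdot;z^{(t)})\|^2\le\frac\epsilon{16}.\tag{3.2}$$

*Proof.* Put $R^2=5\kappa T\epsilon/\delta$ and $r=c_1\delta/T$, with $c_1\le1$ chosen below. Define
$$Z_t=|z^{(t)}-z^*|^2+\kappa\sum_{j<t}\ell_j^2,\qquad\tau=\inf\{t:Z_t>R^2\},\qquad\mathcal E=\{\tau>T\}.$$

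We claim that $\max_i\sqrt m|z_i^{(t)}|/M\le r$ whenever $t<\tau$ and $t\le T$. If this holds at all earlier times, then (2.1), Lemma 3.3 and the Cauchy–Schwarz inequality give
$$\frac{\sqrt m|z_i^{(t)}|}M\le\frac{2G\kappa}M\sum_{j<t}|\ell_j|\le\frac{2GR\sqrt{\kappa T}}M\le r .$$
The last step is the hypothesis on $M$. The claim follows by induction.

At these times $|z^{(t)}|\le2R$. Hence, for every $x$,
$$|\Psi(x;z^{(t)})-g(x;z^{(t)})|+\big|(P\nabla\Psi(x;z^{(t)})-\zeta(x))\cdot(z^{(t)}-z^*)\big|\le C_0R\sqrt{q_r(x)}.\tag{3.3}$$
Since $R^2r=5\kappa c_1\epsilon$, we can choose $c_1$ so that the right side has squared norm at most $\epsilon/16$. This proves (3.2). It also shows that $\bar e=|e|+C_0R\sqrt{q_r}$ satisfies $\|\bar e\|^2\le2\epsilon$.

Define $e_t$ by
$$P\nabla\Psi(x^{(t)};z^{(t)})\cdot(z^{(t)}-z^*)=\ell_t-e_t .$$
For $t<\min(\tau,T)$, (3.3) gives $|e_t|\le\bar e(x^{(t)})$. The function $\bar e$ does not depend on the data, and $x^{(t)}$ has law $\mathcal D$. Thus
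$$\mathbb E[\mathbb I_{t<\tau}e_t^2]\le2\epsilon\qquad(t<T).\tag{3.4}$$
Expanding (2.1) at these times yields
$$|z^{(t+1)}-z^*|^2-|z^{(t)}-z^*|^2\le-4\kappa\ell_t(\ell_t-e_t)+4\kappa^2G^2\ell_t^2\le-\kappa\ell_t^2+2\kappa e_t^2 .$$
Consequently, for all $t\le T$,
$$Z_{\min(t,\tau)}\le S:=|z^*|^2+2\kappa\sum_{j<T}\mathbb I_{j<\tau}e_j^2,\qquad\mathbb ES\le5\kappa T\epsilon=\delta R^2.\tag{3.5}$$
Markov's inequality gives $\mathbb P\{\tau\le T\}\le\delta$. Moreover, (3.5) implies
$$\sum_{t<T}\mathbb E[\mathbb I_{t<\tau}\ell_t^2]\le5T\epsilon.\tag{3.6}$$
Given $X$ and the draws before step $t$, the event $\{t<\tau\}$ is determined and $\ell_t^2$ has mean $\mathcal L_X(W^{(t)})$. This proves (3.1). ∎

**Theorem 3.5.** *Assume (H), let $\chi=1$, and let $\alpha,\beta\ge0$ be arbitrary. Suppose that*
$$m\ge C\log(2/\delta)\Big(\frac{B^2}\epsilon\Big)^{d/(2s)},\qquad T\ge C\Big(\frac{B^2}\epsilon\Big)^{s_k/s}.$$
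*Choose the gain so that $M\ge CT^2\epsilon^{1/2}\delta^{-3/2}$, and take $\eta=\kappa_0m^{1-2\beta}M^{-2}$. Then, with probability at least $1-\delta$ over the initialization, the following holds for every $N\ge1$. There is an event $\mathcal E$ of conditional probability at least $1-\delta$ on which no neuron moves more than $m^{-\beta}$ in $T$ steps, and*
$$\mathbb E\Big[\mathbb I_{\mathcal E}\,\frac1T\sum_{t<T}\mathcal L_X(W^{(t)})\Big]\le5\epsilon .$$

*Proof.* Here $\psi_0=0$ and $\kappa=\kappa_0$. By the lower bound on $T$, the vector $z^*$ of Theorem 3.2 satisfies the hypotheses of Proposition 3.4. ∎

**Corollary 3.6.** *Let $\lambda=1$, $\chi=0$ and $\gamma=\alpha+3\beta\in(\frac12,1)$. Keep the other hypotheses of Theorem 3.5, where now $M=m^{1-\gamma}$, and assume $m^{2\gamma-1}\ge C/(\epsilon\delta)$. Then its conclusion holds with $20\epsilon$ in place of $5\epsilon$, with probability at least $1-2\delta$ over the initialization.*

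*Proof.* The $\bar a_i$ are independent and centered, so $\mathbb E\|\psi_0\|^2\lesssim M^2/m=m^{1-2\gamma}$. Hence $\|\psi_0\|^2\le\epsilon$ with probability at least $1-\delta$. Apply Proposition 3.4 with $4\epsilon$. ∎

For example, $s=s_0$ and $\gamma=5/8$ give width $O(\epsilon^{-4})$ with no scaling and no centering.

## 4 Generalization Analysis

We compare the empirical and population norms of pseudo networks through a pointwise bound, as in the least-squares theory of Cohen et al. (2013).

**Lemma 4.1.** *Suppose that the density of $\mathcal D$ is also bounded below, and that*
$$N\ge C\Big(T^{d/(d+1)}+\frac Tm\log\frac{2T}\delta\Big)\log\frac{2T}\delta.\tag{4.1}$$
*For all initializations outside a set of probability $\delta$, with probability at least $1-\delta$ over $X$,*
$$\|g(\cdot;z)\|^2\le2\|g(\cdot;z)\|_X^2+|z|^2/T\qquad\text{for all }z.\tag{4.2}$$

*Proof.* Let $h=T^{-1/(d+1)}$. For fixed $x$, the event $|\vartheta_i\cdot\tilde x|\le2\sqrt d\,h$ has probability $O(h)$, because the bias is uniform. Apply Chernoff's bound at each point of an $h$-net of $\Gamma$. With probability at least $1-\delta$, we obtain
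$$\sup_{x\in\Gamma}\frac1m\#\{i:|\vartheta_i\cdot\tilde x|\le\sqrt d\,h\}\lesssim h':=h+\frac1m\log\frac{2T}\delta .$$
Then $|\zeta(x)-\zeta(x')|^2\lesssim h'$ whenever $|x-x'|\le h$. The points $x'\in\Gamma$ within distance $h$ of $x$ have $\mathcal D$-measure at least $ch^d$. Averaging over them gives
$$g(x;z)^2\le Ch^{-d}\|g(\cdot;z)\|^2+Ch'|z|^2\le L\big(\|g(\cdot;z)\|^2+|z|^2/T\big),$$
where $L$ is a constant multiple of the bracket in (4.1).

Put $\Sigma=\int\zeta\zeta^\top d\mathcal D$, $\bar\zeta=(\Sigma+I/T)^{-1/2}\zeta$ and $\bar\Sigma=\int\bar\zeta\bar\zeta^\top d\mathcal D$. The last display says that $|\bar\zeta|^2\le L$. Also $\bar\Sigma\preceq I$ and $\operatorname{tr}\bar\Sigma\le G^2T$.

Apply Lemma 2.4 to $Y_n=\bar\Sigma-\bar\zeta(x_n)\bar\zeta(x_n)^\top$, where $x_n$ runs over $X$. Take $t=N/2$ and $\mathsf V=NL(\bar\Sigma+yy^\top)$ for any unit vector $y$. Then $NL\le v\le2NL$, so the failure probability is at most $4(1+G^2T)e^{-cN/L}\le\delta$. Outside this event,
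$$\|g\|^2-\|g\|_X^2\le\tfrac12\big(\|g\|^2+|z|^2/T\big)$$
for all $z$, which is (4.2). ∎

**Theorem 4.2.** *Assume the hypotheses of Proposition 3.4, as supplied by Theorem 3.5 or Corollary 3.6. Then*
$$\mathbb E\Big[\mathbb I_{\mathcal E'}\,\frac1T\sum_{t<T}\mathcal L_{\mathcal D}(W^{(t)})\Big]\lesssim\epsilon\tag{4.3}$$
*in each of the following cases.*

*(a) $N\ge2T$, with $\mathcal E'=\mathcal E$.*

*(b) The hypotheses of Lemma 4.1 hold and the initialization is outside its exceptional set. Here $\mathcal E'$ is the intersection of $\mathcal E$ with the event (4.2), and it has probability at least $1-2\delta$.*

*Proof.* (a) Condition on the indices and points drawn before step $t$. With probability at least $\frac12$ the next index is new, and in that case $x^{(t)}$ has conditional law $\mathcal D$. Hence
$$\mathbb E[\mathbb I_{t<\tau}\mathcal L_{\mathcal D}(W^{(t)})]\le2\,\mathbb E[\mathbb I_{t<\tau}\ell_t^2].$$
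Now use (3.6).

(b) On $\mathcal E$, (3.3) shows that $\psi(\cdot;W^{(t)})-f$ and $g(\cdot;z^{(t)}-z^*)$ differ pointwise by at most $\bar e$. By (4.2), on $\mathcal E'$,
$$\mathcal L_{\mathcal D}(W^{(t)})\le8\mathcal L_X(W^{(t)})+8\|\bar e\|_X^2+2\|\bar e\|^2+2Z_t/T .$$
Average over $t$, and use (3.1), (3.5) and $\mathbb E\|\bar e\|_X^2=\|\bar e\|^2\le2\epsilon$. ∎

Suppose that $d\ge2$ and $T\asymp\Lambda^{s_k/s}$. The width condition gives $m\gtrsim\log(2/\delta)T^{d/(d+3)}$, and $d/(d+3)>1/(d+1)$. The second term in the bracket of (4.1) is therefore dominated by the first. For $k=0$, the condition becomes
$$N\ge C\Lambda^{d/(2s)}\log(2\Lambda/\delta).$$
For $d=1$ and $k=0$, the same holds with the logarithm squared. In case (b), elliptic regularity also gives $\|\phi-u\|_{H^2}^2\lesssim\mathcal L_{\mathcal D}$.

When no sample is reused, a finer estimate reaches the optimal width without any gain.

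**Theorem 4.3.** *Assume (H) with $k=0$ and $s=s_0$. Let $d\ge3$, $\alpha=\beta=0$ and $\lambda=\chi=1$. Run SGD with a new sample at each step, $\eta=\kappa_0/m$ and $T=\lceil C\Lambda\rceil$. Suppose that $m\ge C'\epsilon^{-d/(d+1)}$, where $C'$ depends also on $B$ and $\delta$. Then, with probability at least $1-2\delta$ over the initialization, (4.3) holds for an event of probability at least $1-\delta$.*

*Proof.* Let constants depend on $B$ and $\delta$. We follow the proof of Proposition 3.4, with $z^*$ from Theorem 3.2. Now $M=m$ and $R\lesssim1$.

For $t<\tau$, put $r_i=(|z_i^{(t)}|+|z_i^*|)/\sqrt m$. Then $\sum r_i^2\lesssim1/m$. In particular $r_i\le1$, so the gradient bound of Lemma 3.3 holds. With $S_i=\{x\in\Gamma:|\vartheta_i\cdot\tilde x|\le\sqrt2r_i\}$, Lemma 2.1 bounds the left side of (3.3) by a constant times
$$F=\sum_ir_i\big(r_i+|\vartheta_i|^2\mathbb I_{S_i}\big).$$

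Let $\varsigma$ be the smallest sine of an angle between two of the $\vartheta_i$. A union bound over pairs gives $\varsigma\gtrsim m^{-2/d}$ with probability at least $1-\delta$. For $i\ne j$, the cone $\{y\tilde x:0\le y\le1,\ x\in S_i\cap S_j\}$ lies in the intersection of a fixed ball with two slabs. Comparing volumes gives
$$\mathcal D(S_i\cap S_j)\lesssim\frac{r_ir_j}{\varsigma|\vartheta_i||\vartheta_j|}.$$
Therefore, since $d\ge3$,
$$\|F\|^2\lesssim\sum_ir_i^3+\varsigma^{-1}\Big(\sum_ir_i^2\Big)^2\lesssim m^{-3/2}+m^{-2+2/d}\lesssim m^{-1-1/d}.$$
The point $x^{(t)}$ is independent of the past, so (3.4) holds for large $C'$. Then (3.5) and (3.6) follow as before. Finally, $\ell_t^2$ has conditional mean $\mathcal L_{\mathcal D}(W^{(t)})$. ∎

## 5 Lower Bounds

In this section $\mathcal D$ is uniform. A method *reaches accuracy $\epsilon$* if its output has $\mathcal L_{\mathcal D}\le\epsilon$ with probability at least $3/4$. The output of SGD is its iterate at a uniformly random time $t<T$. By Markov's inequality, Theorem 4.2 gives this property when it is applied with $\delta=1/50$ and with $c\epsilon$ in place of $\epsilon$.

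### 5.1 Width, samples and iterations

**Theorem 5.1.** *Let $s>0$ and let $\Lambda=B^2/\epsilon$ be sufficiently large. Suppose that a method reaches accuracy $\epsilon$ for every $f\in\mathcal F^s$ of norm at most $B$.*

*(a) If it outputs $\sum_{i\le m}a_i\Phi(\cdot;\theta_i)$ with arbitrary real parameters, then $m\gtrsim\Lambda^{d/(2s)}$.*

*(b) If it sees $f$ only on $X$, then $N\gtrsim\Lambda^{d/(2s)}$.*

*(c) If it is SGD with $\chi=1$, $\kappa\le\kappa_0$ and $M\ge CT^2\epsilon^{1/2}$, then $T\gtrsim\Lambda^{s_0/s}$.*

Thus the width in Theorem 3.5 is optimal for all $s\le s_1$. For $s\le s_0$, so are the iteration count and the sample exponent.

Part (b) is the classical argument of Bakhvalov. In part (a), the usual pseudo-dimension method would lose a logarithm (see Mao et al., 2024). We instead use polynomial moments of ridge functions, as in Maiorov (1999), together with the entrywise power argument of Alon (2009).

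*Proof.* Fix a nonzero $U\in C_c^\infty((0,1)^d)$ and an integer $J\ge s_0$. Place $n\asymp h^{-d}$ disjoint cubes $y_j+(0,h)^d$ in the ball of radius $\frac12$. For $\xi\in\{\pm1\}^n$, put
$$U_\xi=c_0Bh^{s+2J}\sum_j\xi_jU\Big(\frac{\cdot-y_j}h\Big),\qquad f_\xi=\Delta^JU_\xi .$$
Scaling and interpolation give $\|U_\xi\|_{H^r}\lesssim c_0Bh^{s+2J-r}$ for $0\le r\le s+2J$. Since $f_\xi=\mathcal A(\rho^{-1}\Delta^{J-1}U_\xi)$, its norm in $\mathcal F^s$ is at most $B$ for small $c_0$. The number $\nu=\|f_\xi\|\asymp Bh^s$ does not depend on $\xi$, and
$$\langle f_\xi,f_{\xi'}\rangle=\nu^2\,\frac{\xi\cdot\xi'}n,\qquad\|f_\xi\|_{H^{-s_0}(\mathbb R^d)}\lesssim\nu h^{s_0}.\tag{5.1}$$
Choose $h\asymp\Lambda^{-1/(2s)}$ so that $400\epsilon\le\nu^2\lesssim\epsilon$.

(a) For each $\xi$ there is a network $\psi_\xi$ of width $m$ with $\|\psi_\xi-f_\xi\|\le\nu/20$. Let $\mu=(1-|x|^2)^q$, where $q=0$ for odd $d$ and $q=\frac12$ for even $d$. The function $f_\xi/\mu$, extended by zero, has Lipschitz constant $O(\nu/h)$. Jackson's theorem therefore gives polynomials $p_\xi$ of degree at most $K\asymp1/h$ with $\|\mu p_\xi-f_\xi\|\le\nu/20$.

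By Hoeffding's inequality and greedy selection, there is a set $\Xi$ of at least $\frac12e^{n/8}$ sign vectors with $|\xi\cdot\xi'|\le n/2$ for distinct members. Consider the matrix
$$A_{\xi\xi'}=\nu^{-2}\langle\psi_\xi,\mu p_{\xi'}\rangle,\qquad\xi,\xi'\in\Xi .$$
Its diagonal entries are at least $0.89$, and its other entries have modulus at most $0.61$. Since $(0.61/0.89)^2<\frac12$ and $|\Xi|\le2^n$, the matrix $(A_{\xi\xi'}^{2n})$ is strictly diagonally dominant. It therefore has rank $|\Xi|$.

We now bound this rank from above. A neuron with $|b|\ge|w|$ agrees on $\Gamma$ with a polynomial of degree at most three. By homogeneity, each network can thus be written as
$$\varpi+\sum_{i\le m}a_i\Phi(\cdot;\theta_i),\qquad\deg\varpi\le3,\quad\theta_i\in\mathcal C:=\mathbb S^{d-1}\times[-1,1].$$

On $\mathcal C$, the function $\theta\mapsto\langle\Phi(\cdot;\theta),\mu p_{\xi'}\rangle$ is a polynomial of degree at most $K'\lesssim K$. Indeed, the powers $(e\cdot x)^l$ span all polynomials, so it suffices to integrate $(e\cdot x)^l\mu$ over $\{x\in\Gamma:w\cdot x\ge-b\}$. Write $x=tw+y$ with $y\perp w$, and expand. For odd $j$, the integral of $(e\cdot y)^j\mu$ over $y$ vanishes. For even $j$, it is a constant times
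$$\big(|e|^2-(e\cdot w)^2\big)^{j/2}(1-t^2)^{j/2+q+(d-1)/2}.$$
The exponents are integers, so integration over $t\in[-b,1]$ gives a polynomial of degree $O(l+d)$ in $(w,b)$.

For each $j\ge0$, fix a basis $(p_{j,l})_{l\le D_j}$ of the polynomials of degree at most $jK'$ on $\mathcal C$. We have $D_j\lesssim(j+1)^dn$. As a function of the network parameters, each column of $(A_{\xi\xi'}^{2n})$ is a linear combination of products
$$(\text{monomial of degree}\le2n\text{ in the coefficients of }\varpi)\cdot\prod_{i\le m}a_i^{j_i}p_{j_i,l_i}(\theta_i),\qquad\sum_ij_i\le2n .$$
The column is symmetric in the neurons, so it lies in the span of the symmetrized products. Hence the rank is at most $(2n+1)^CH$, where $H$ counts the multisets of $m$ pairs $(j,l)$ with $\sum j\le2n$.

For $0<y\le\frac12$ and $0<t<1$, the generating function of these multisets gives
$$H\le y^{-m}t^{-2n}\prod_{j\ge0}(1-yt^j)^{-D_j}\le y^{-m}t^{-2n}\exp\Big(2y\sum_jD_jt^j\Big).$$
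We may assume $\varrho=m/n\le\frac12$. Take $t=e^{-\varrho}$ and $y=\varrho^{d+2}$. Then $\sum_jD_jt^j\lesssim n\varrho^{-d-1}$, and we obtain
$$\frac n8\le n\varrho\Big(C+(d+2)\log\frac1\varrho\Big)+C\log(2n+1).$$
For large $n$ this forces $\varrho\ge c$, which proves (a).

(b) Suppose $N\le n/2$, and let $\xi$ be uniformly random. At least $n/2$ cubes contain no sample, and their signs are independent of the output. On each such cube, at least one of the two signs gives a squared error of at least $\nu^2/n$. By Hoeffding's inequality, the loss is at least $\nu^2/8>\epsilon$ with probability at least $1-e^{-n/16}$. The method therefore fails for some $\xi$.

(c) Take any $f=f_\xi$. Each component of $\nabla\Phi$ is a polynomial in $(x,\omega)$ times a Heaviside function. By Lemma 2.2, the map $\mathbf c\mapsto\int\mathbf c\cdot\nabla\Phi\,d\omega$ is thus bounded from $L^2(\mathbb S^d)^{d+1}$ to $H^{s_0}(\Gamma)$. The directions of the $\vartheta_i$ have a bounded density, so duality and (5.1) give
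$$\mathbb E\Big|\int f\zeta\,d\mathcal D\Big|^2\lesssim\int|\langle f,\nabla\Phi(\cdot;\omega)\rangle|^2d\omega\lesssim\nu^2h^{2s_0}.$$

Apply Proposition 3.4 with $z^*=0$, with $\delta=\frac18$, and with $\nu^2$ in place of $\epsilon$. By (3.2) and Markov's inequality, with probability at least $\frac34$,
$$\langle f,\psi(\cdot;W^{(t)})\rangle\le\Big(\frac14+C\sqrt T\,h^{s_0}\Big)\nu^2\qquad\text{for all }t\le T .$$
If $T\le ch^{-2s_0}$, the right side is at most $\nu^2/2$. Every iterate then has loss at least $\nu^2/4>\epsilon$. ∎

### 5.2 Fixed biases

We now take the exact model of Zeng and Gu, with $\lambda=1$, $\chi=0$ and $P=P_w$. The value $\phi(0)=-\sum_ia_i\sigma(b_i)$ does not change during training. Its mean square is $O(m^{1-2(\alpha+3\beta)})$, so it tends to zero in probability when $\alpha+3\beta>\frac12$. Whether this matters depends on the dimension.

**Theorem 5.2.** *Let $f$ be smooth on the closed ball, with solution $u$. Constants may depend on $f$, $\alpha$ and $\beta$.*

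*(a) Let $\frac12<\alpha+3\beta<1$. If $u(0)=0$ or $d\ge5$, SGD reaches accuracy $\epsilon$ with $m,N,T$ polynomial in $1/\epsilon$. If $d=4$, it does so with $m,N,T\le e^{C/\epsilon}$.*

*(b) If $d\le3$, then for all $\alpha,\beta$ and all weights,*
$$\mathcal L_{\mathcal D}\ge d^2(4-d)\,\big(u(0)-\phi(0)\big)^2 .$$

*(c) If $d=4$, $u(0)\ne0$, $|\phi(0)|\le|u(0)|/2$ and $\max_i|w_i|=O(1)$, then $\mathcal L_{\mathcal D}\gtrsim1/\log(2m)$.*

*Proof.* (a) The function $v=u/\rho$ is smooth, and $v(x)-v(0)=x\cdot\int_0^1\nabla v(tx)\,dt$. If $u(0)=0$, then $f\in\mathcal F_w^{s_0}$, and Corollary 3.6 and Theorem 4.2(a) apply.

Otherwise we must also approximate a constant. For small $h$, take a smooth cutoff $\upsilon$ that equals one for $|x|\le h$.

- For $d\ge5$, let $\upsilon$ be a fixed function of $|x|/h$ that vanishes for $|x|\ge2h$. Then $\|\upsilon\|_{H^2}^2\lesssim h^{d-4}$.
- For $d=4$, let $\upsilon$ be a fixed function of $\log|x|/\log h$ that vanishes for $|x|\ge\sqrt h$. Then $\|\upsilon\|_{H^2}^2\lesssim1/\log(1/h)$.

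In both cases $1-\upsilon=x\cdot V$, where $V=(1-\upsilon)x/|x|^2$ has $H^{s_0+2}$ norm at most $h^{-C}$. Choose $h$ so that $f'=\mathcal A(v-v(0)\upsilon)$ satisfies $\|f-f'\|^2\le\epsilon$. The norm of $f'$ in $\mathcal F_w^{s_0}$ is polynomial in $1/\epsilon$ for $d\ge5$, and at most $e^{C/\epsilon}$ for $d=4$.

Apply Theorem 3.2 to $f'$, and bound $\psi_0$ as in Corollary 3.6. Then $\|e\|^2\le9\epsilon$. Proposition 3.4 and Theorem 4.2(a) apply with $m,N,T$ polynomial in $1/\epsilon$ and in the norm of $f'$. It remains to replace $\epsilon$ by $c\epsilon$.

(b) Let $\mathcal G$ be the Dirichlet Green function with pole at $0$. For $d=1,2,3$, its modulus is, respectively,
$$\frac{1-|x|}2,\qquad\frac1{2\pi}\log\frac1{|x|},\qquad\frac1{4\pi}\Big(\frac1{|x|}-1\Big).$$
Thus $|\Gamma|\int\mathcal G^2dx$ equals $\frac13,\frac18,\frac19$. Apply the Cauchy–Schwarz inequality to $u(0)-\phi(0)=\int\mathcal G\,(f-\psi)\,dx$.

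(c) The function $u-\phi$ has Lipschitz constant $O(m)$. Its mean over the ball of radius $h=c/m$ about $0$ therefore has modulus at least $|u(0)|/4$. This mean equals $\int\mathcal G_h(f-\psi)\,dx$, where $\mathcal G_h$ is the Green potential of the uniform probability measure on that ball. Since $|\mathcal G_h(x)|\lesssim\max(|x|,h)^{-2}$, we have $\int\mathcal G_h^2dx\lesssim\log(2m)$. The Cauchy–Schwarz inequality completes the proof. ∎

For the example $d=3$, $f=|x|^2$ considered by Zeng and Gu, we have $u=(|x|^4-1)/20$. With $(\alpha,\beta)=(0,\frac12)$, the bound in (b) tends to $9/400$ as $m\to\infty$. Expected losses near $10^{-3}$ at large width therefore cannot be attained with fixed biases.

## 6 Conclusion

Constant-step SGD trains a scaled and centered two-layer PINN at the smallest order of width that approximation theory allows. It needs no projection and no boundedness assumption. For uniform sampling and $s\le(d+1)/2$, the exponents of width, sample size and iteration count are all sharp.

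The analysis has several limits. The constants depend on $d$, and the sampling distribution must have a bounded density. A logarithmic gap remains in the sample size. For $s>(d+1)/2$, only the width is shown to be optimal. Finally, all our upper bounds keep the neurons near their initial positions. We do not know whether SGD with trained biases converges for a fixed $f$ when $\lambda=1$ and $\alpha+3\beta\ge1$.

## Appendix A Technical Proofs for Lemmas

### A.1 Proof of Lemma 2.1

Write the difference as
$$(\nabla_\theta Q(x,\theta')-\nabla_\theta Q(x,\theta))\,\mathbb I_{\theta'\cdot\tilde x\ge0}+\nabla_\theta Q(x,\theta)\,(\mathbb I_{\theta'\cdot\tilde x\ge0}-\mathbb I_{\theta\cdot\tilde x\ge0}).$$
The first term is $O(r)$. The second is $O(|\theta|^2)$, and it vanishes unless $|\theta\cdot\tilde x|\le\sqrt2r$.

If $|w|\ge|\theta|/3$, this last set is a slab of width $O(r/|\theta|)$. Otherwise $|\theta\cdot\tilde x|\ge|b|-|w|\ge|\theta|/2$ on $\Gamma$, and the set is empty unless $r\gtrsim|\theta|$. The measure bound follows in both cases. ∎

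### A.2 Proof of Lemma 2.3

The inclusion $\mathcal F^s\subset H^s$ is immediate. Let $\mathcal S$ be the Dirichlet solution operator, which maps $H^r$ boundedly into $H^{r+2}$ for $r\ge0$.

The map $F\mapsto\mathcal SF/\rho$ is bounded from $H^r$ to $H^{r+1}$. For integer $r$, use boundary coordinates $(x',y)$ with $y=-\rho$. A function $u$ with zero trace satisfies
$$u(x',y)/y=\int_0^1\partial_yu(x',ty)\,dt .$$
Differentiate this identity and apply Minkowski's inequality, noting that $\int_0^1t^{-1/2}dt<\infty$. Interpolation gives the other values of $r$.

Given $F_0\in H^s$ and $F_1\in H^{s+1}$, put
$$v_0=\mathcal SF_0,\qquad v=v_0+\rho^{-1}\mathcal S(F_1-4x\cdot\nabla v_0-2dv_0).$$
Then $v\in H^{s+2}$ and $\mathcal Av=\rho F_0+F_1$.

A function of finite norm in the class of Zeng and Gu is an integral of
$$a\big[2d(\theta\cdot\tilde x)_+^2+12(w\cdot x)(\theta\cdot\tilde x)_++6\rho|w|^2\mathbb I_{\theta\cdot\tilde x\ge0}\big]x$$
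against a bounded vector density on a box. Integrate out $a$ and $|\theta|$. The result is a finite sum of polynomials in $x$ times integrals of the form in Lemma 2.2, with $j\le2$. Every term with $j=0$ carries the factor $\rho$. The function therefore lies in $\rho H^{s_0}+H^{s_0+1}\subset\mathcal F^{s_0}$. ∎

## References

- Allen-Zhu, Z., Li, Y. and Liang, Y. (2019). Learning and generalization in overparameterized neural networks, going beyond two layers. *NeurIPS*.
- Alon, N. (2009). Perturbed identity matrices have high rank: proof and applications. *Combin. Probab. Comput.* 18.
- Bakhvalov, N. S. (1959). On the approximate calculation of multiple integrals. English translation in *J. Complexity* 31 (2015).
- Chizat, L., Oyallon, E. and Bach, F. (2019). On lazy training in differentiable programming. *NeurIPS*.
- Cohen, A., Davenport, M. A. and Leviatan, D. (2013). On the stability and accuracy of least squares approximations. *Found. Comput. Math.* 13.
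- Gao, Y., Gu, Y. and Ng, M. (2023). Gradient descent finds the global optima of two-layer physics-informed neural networks. *ICML*.
- Ji, Z. and Telgarsky, M. (2020). Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. *ICLR*.
- Jin, B. and Wu, L. (2026). Convergence of stochastic gradient methods for wide two-layer physics-informed neural networks for the Poisson equation. *Neural Networks*; arXiv:2508.21571.
- Leluc, R., Portier, F., Segers, J. and Zhuman, A. (2023). Speeding up Monte Carlo integration: control neighbors for optimal convergence. arXiv:2305.06151.
- Liu, X., Mao, T. and Xu, J. (2025). Integral representations of Sobolev spaces via ReLU$^k$ activation function and optimal error estimates for linearized networks. arXiv:2505.00351.
- Liu, X., Mao, T. and Xu, J. (2026). Optimal neural network approximation via empirical least squares with deterministic samples. arXiv:2608.06687.
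- Maiorov, V. E. (1999). On best approximation by ridge functions. *J. Approx. Theory* 99.
- Makovoz, Y. (1996). Random approximants and neural networks. *J. Approx. Theory* 85.
- Mao, T., Siegel, J. W. and Xu, J. (2024). Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. arXiv:2408.10996.
- Nguyen, M. and Mücke, N. (2023). How many neurons do we need? A refined analysis for shallow networks trained with gradient descent. arXiv:2309.08044.
- Nießen, J. and Müller, J. (2025). Non-asymptotic analysis of projected gradient descent for physics-informed neural networks. arXiv:2505.07311.
- Raissi, M., Perdikaris, P. and Karniadakis, G. E. (2019). Physics-informed neural networks. *J. Comput. Phys.* 378.
- Srebro, N., Sridharan, K. and Tewari, A. (2010). Smoothness, low noise and fast rates. *NeurIPS*.
- Tepakbong, N., Fan, J., Zhou, X. and Zhou, D.-X. (2026). $H^2(\Omega)$ a priori error bounds for boundary-adapted PINNs solving elliptic Dirichlet problems. arXiv:2607.19167.
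- Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8.
- Zeng, Z. and Gu, Y. (2025). Optimization and generalization analysis for two-layer physics-informed neural networks without over-parametrization. arXiv:2507.16380.
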